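\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Asymptotic Approximations for TCP Compound with Queuing, Uniformly in the Link Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poojary and Sharma found the asymptotics of the average window size of a TCP Compound connection as the packet error rate $p$ goes to $0$. They assume that there is no queuing and that losses are independent. We remove both assumptions. Our model is a single connection with real-valued windows, with both window components active, passing through a bottleneck with an unlimited buffer. For independent losses, we give closed form approximations for the throughput, the average round trip time and the average window size. Their relative errors vanish as a power of $p$, uniformly over all bandwidth-delay products from one packet to infinity. For the standard parameters $k=3/4$, $\beta=1/2$ and a queuing threshold above one packet, the throughput error is $O(p^{1/5})$ when the delay gain $\zeta$ is at most $1$ and $O(p^{1/8})$ when $\zeta>1$. Both exponents are optimal. The window error is $O(p^{1/8})$, which is optimal when $\zeta=1$. The upper bounds also hold for stationary ergodic loss intervals with finite mean (finite moment of order $3/2$ for the round trip time and the window). In that case the closed forms are replaced by averages over two scalar recursions.
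\end{abstract}

\section{Introduction}
\label{sec:intro}
TCP Compound \cite{Tan} adds a delay-based window to the loss-based window of TCP Reno. While the bottleneck queue is short, a large window $W$ grows by $\alpha W^k$ in each round trip time (RTT). Once a queue builds up, the delay-based window shrinks at a rate set by a gain $\zeta$. This response to queuing separates TCP Compound from loss-based high speed protocols. It also makes the window process two-dimensional, with a discontinuous update rule and a variable RTT.

Protocols with a single window are well understood at small loss rates. The stationary window of idealized TCP Reno is computed in \cite{OKM}. Limit theorems for AIMD, including the case of a maximum window size, are proved in \cite{DGR}. Fractional moments of the limit and clumped losses are treated in \cite{GRZ}. More general increase and decrease rules are studied in \cite{OS,MZ}, and rates of convergence for a per-packet model in \cite{Ott}. Fluid AIMD models with a window limit are analyzed in \cite{AABN}, and with stationary ergodic loss times in \cite{AAB}. Stationary loss intervals measured in packets are used in \cite{VLB}.

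For TCP Compound, a formula for periodic losses without queuing is given in \cite{Tan}. The oscillation of the window around the bandwidth-delay product is studied in \cite{BCA}. Markov models with random losses and a finite link capacity are solved numerically in \cite{Blanc,PS2}. The work closest to ours is that of Poojary and Sharma \cite{PS}. For $k=3/4$, independent losses with probability $p$ and no queuing, their main theorem states that
\begin{equation}
\label{eq:PS}
\lim_{p\to0}p^{\frac1{2-k}}\,\E[W(p)]=\frac1{\E[\overline G_{\overline V_\infty}]}.
\end{equation}
The denominator is the mean time between losses in a limiting Markov chain, which they estimate by simulation.

In this paper, we extend \eqref{eq:PS} to the protocol with queuing, for every $k\in(0,1)$ and every bandwidth-delay product $B\in[1,\infty]$. We consider one connection with real-valued windows and an unlimited buffer. For independent losses, put $\rho=-\log(1-p)$. Theorem \ref{thm:main} shows that the time average window size is
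\begin{equation}
\label{eq:headline}
\Bigl(\frac{\alpha(2-k)}{\rho}\Bigr)^{\frac1{2-k}}\,
\frac{\Psi(B\sqrt\rho)}{\Theta\bigl(\frac{\rho B^{2-k}}{\alpha(2-k)}\bigr)}\,
\Bigl(1+O\bigl(p^{\min(k,1-k)/2}\bigr)\Bigr),
\end{equation}
uniformly in $B$, with explicit functions $\Theta$ and $\Psi$. The function $\Theta$ comes from the delay-based window and determines the throughput. The function $\Psi$ comes from the loss-based window and determines the RTT. The case $B=\infty$ gives \eqref{eq:PS}, and we show that \eqref{eq:PS} holds if and only if $p^{1/(2-k)}B\to\infty$. The theorem also covers stationary ergodic loss intervals with a finite moment of order $3/2$; a finite mean suffices for the throughput.

We do not claim the value of the constant for $B=\infty$ as new, since it follows from the moment formula of \cite{GRZ}. The autoregressive change of variable and the moment recursions that we use also go back to \cite{OKM,DGR,GRZ,AABN}. Our contribution is the reduction of the two-dimensional protocol to two scalar recursions, with errors uniform in $B$, and the formulae with queuing that result. The reduction holds along every loss sequence and does not use weak convergence.

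Section \ref{sec:model} sets up the model. Section \ref{sec:det} compares the protocol with two fluid models under an arbitrary deterministic loss sequence. Section \ref{sec:random} treats random losses and proves the main theorem. Section \ref{sec:sharp} gives matching lower bounds on the errors for $k=3/4$, $\beta=1/2$, and Section \ref{sec:concl} concludes.

\section{System model for TCP Compound}
\label{sec:model}
A connection with round trip propagation delay $\Delta$ passes through a link of capacity $\mu$. Let $B=\mu\Delta\in[1,\infty]$. As in \cite[Section 4.2]{PS2}, a round with window $W$ sends $W$ packets, sees a queue $(W-B)^+$ and lasts $\Delta\max(1,W/B)$. The case $B=\infty$ is that of no queuing.

The protocol parameters are $\alpha,\gamma,\zeta>0$ and $\beta,k\in(0,1)$. We write
\[
b=1-\beta,\quad a=b^{1-k},\quad q=b^{2-k},\quad \nu=\frac1{2-k},\quad g(w)=\max(1,\alpha w^k).
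\]
The state is $(L,W)$ with $1\le L\le W$. Here $L$ is the loss-based window and $W-L$ is the delay-based window. After a round without loss, $L'=L+1$ and
\begin{equation}
\label{eq:update}
W'=\begin{cases}
W+g(W), & W<B+\gamma,\\
\max\{L+1,\;W+1-\zeta(W-B)\}, & W\ge B+\gamma.
\end{cases}
\end{equation}
After a round with a loss, $L'=\max(1,bL)$ and $W'=\max(1,bW)$. These are equations (1) and (2) of \cite{PS} with a minimum window of one packet. We apply them without rounding, whereas the proofs in \cite{PS} replace the growth recursion by the rounded solution of a differential equation. The connection starts from $(1,1)$. There is no slow start, timeout or maximum window size.

The $j$th \emph{cycle} consists of the rounds after the $(j-1)$st round with a loss, up to and including the $j$th. The \emph{loss interval} $N_j>0$ is the amount of data sent in cycle $j$ up to its first loss. Thus the cycle ends with the first round in which its cumulative data reaches $N_j$, and the sequence $\{N_j\}$ determines the trajectory.

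By \emph{independent losses} we mean that a round with window $W$ is free of loss with probability $(1-p)^W$, given the past. By the memoryless property, this is the case in which the $N_j$ are i.i.d.\ exponential with rate $\rho=-\log(1-p)$.

Suppose that cycle $j$ has $G_j$ rounds, with windows $w_0,\dots,w_{G_j-1}$ and loss-based windows $L_i=\ell_j+i$. We write $V_j=w_0$ for its first window, $M_j$ for its last window and $m_j=\ell_j+G_j-1$ for its last loss-based window. We set $M_0=m_0=1$. Let
\[
P_j=\sum_i w_i,\qquad T_j=\sum_i\max(1,w_i/B),\qquad A_j=\sum_i w_i\max(1,w_i/B),
\]
and $S_j=P_j-M_j$, so that $S_j<N_j\le P_j$. Over the first $J$ cycles, the throughput, the packet average RTT and the time average window size are
\begin{equation}
\label{eq:perf}
\lambda_J=\frac{\sum_{j\le J}P_j}{\Delta\sum_{j\le J}T_j},\qquad
R_J=\frac{\Delta\sum_{j\le J}A_j}{\sum_{j\le J}P_j},\qquad
\mathcal W_J=\lambda_JR_J.
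\end{equation}

Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on the five protocol parameters. When $B=\infty$, terms containing $1/B$ or an indicator that $B$ is exceeded are zero.

\section{Deterministic loss models with queuing}
\label{sec:det}
For a sequence $\{e_j\}$, let $\av e=\limsup_{J\to\infty}J^{-1}\sum_{j=1}^Je_j$. In this section $\{N_j\}$ is any positive sequence with $\av N\le1/\rho$, where $0<\rho\le1$. We will often use the following fact, which is proved by summing over $j$. For nonnegative sequences and $0\le\theta<1$,
\begin{equation}
\label{eq:avg}
e_j\le\theta e_{j-1}+e'_j\ \text{ for all } j\quad\Longrightarrow\quad \av e\le\frac{\av{e'}}{1-\theta}.
\end{equation}
The errors will be expressed through
\[
\epsilon_1=\rho^{\frac{1-k}{2-k}}+\rho^{\frac k2}+\one_{\{\zeta>1\}}\,\rho^{\frac{1-k}2},
\qquad \epsilon_2=\rho^{\frac{\min(k,1-k)}2}.
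\]
Note that $\frac{1-k}{2-k}=1-\nu$ and $\epsilon_1\le3\epsilon_2$.

\subsection{Fluid model description}
Let $f$ be continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. For $u,N\ge0$, define $F_f(u,N)$ by
\[
\int_u^{F_f(u,N)}f(t)\,dt=N.
\]
Clearly $F_f(u,N)$ is nondecreasing in $u$. Since $f$ is nondecreasing, $F_f(u,N)-u$ is nonincreasing in $u$. Hence \emph{both functions are $1$-Lipschitz in $u$}.

The first fluid model describes the sending rate. Let
\[
\phi(w)=\frac{w^{1-k}}{\alpha(1-k)},\qquad\psi=\phi^{-1},\qquad f(t)=\min(B,\psi(t)).
\]
The function $\psi$ solves $\psi'=\alpha\psi^k$. We have $\phi(bw)=a\phi(w)$ and
\begin{equation}
\label{eq:psiint}
\int_{\phi(v)}^{\phi(w)}\psi(t)\,dt=\frac{w^{2-k}-v^{2-k}}{\alpha(2-k)}.
\end{equation}
The fluid window follows $f$ and is multiplied by $b$ at each loss. Its value at the end of cycle $j$ is $\psi(\bar z_j)$, and the cycle lasts $\bar T_j$, where
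\begin{equation}
\label{eq:fluid1}
\bar z_j=\min\{\phi(B),F_f(a\bar z_{j-1},N_j)\},\qquad
\bar T_j=F_f(a\bar z_{j-1},N_j)-a\bar z_{j-1}.
\end{equation}

The second fluid model describes the queue when $B<\infty$. The loss-based window $t$ grows by one per round, and the total window is $r(t)=\max(B,t)$. With $\kappa(t)=t(t-B)^+$, put
\begin{equation}
\label{eq:fluid2}
\bar m_j=F_r(b\bar m_{j-1},N_j),\qquad
\bar A_j=N_j+\frac1B\int_{b\bar m_{j-1}}^{\bar m_j}\kappa(t)\,dt.
\end{equation}
The finite initial values $\bar z_0\in[0,\phi(B)]$ and $\bar m_0\ge0$ are arbitrary.

\subsection{Window evolution within a cycle}
For $B<\infty$, let $h=\gamma+g(B+\gamma)+1/\zeta$ and $h'=(\zeta-1)^+h$. Both are at most $CB^k$. They bound the oscillation of the window around $B$.

\begin{lemma}
\label{lem:band}
Let $B<\infty$. In every round, $W\le\max(L,B+h)$. Once the window is at least $B$, it stays at least $B-h'$ for the rest of that cycle.
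\end{lemma}
\begin{proof}
The upper bound holds initially. It is preserved by a loss and by the first rule in \eqref{eq:update}. Under the second rule, if $W=L$ then $W'=L'=W+1$. If $W>L$, then $Q=W-B\in[0,h]$ by induction. Since $h\ge1$ and $\zeta h\ge1$,
\[
W+1-\zeta Q=B+1+(1-\zeta)Q\in[B-h',B+h].
\]
This proves the upper bound. The last case is the only one in which the window can decrease without a loss, which proves the lower bound.
\end{proof}

For $w\ge1$ we have $g(w)\le(1+\alpha)w^k$ and $\alpha w\le w^{1-k}g(w)\le\alpha w+C$. Taylor's formula therefore gives
\begin{equation}
\label{eq:step}
0\le(w+g(w))^{2-k}-w^{2-k}-\alpha(2-k)w\le Cg(w).
\end{equation}

\begin{lemma}
\label{lem:moments}
We have $\av{M^{2-k}}\le C/\rho$ and $\av{m^2}\le C/\rho$, and $\av{\bar m^2}\le C/\rho$ if $B<\infty$. In particular, $\av{P-N}\le\av M\le C\rho^{-\nu}$ and $\av P\le C/\rho$.
\end{lemma}
\begin{proof}
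In a round without loss, $W'\le W+g(W)$. By \eqref{eq:step}, $W^{2-k}$ then increases by at most $CW$. Also, $L^2$ increases by at most $3W$. Since $S_j<N_j$,
\begin{equation}
\label{eq:mrec}
M_j^{2-k}\le qM_{j-1}^{2-k}+1+CN_j,\qquad m_j^2\le b^2m_{j-1}^2+1+3N_j.
\end{equation}
Since $r(t)\ge t$, we also have $\bar m_j^2\le b^2\bar m_{j-1}^2+2N_j$. Now use \eqref{eq:avg} and Jensen's inequality.
\end{proof}

\begin{lemma}
\label{lem:growth}
Let $w_0\ge1$ and $w_{i+1}=w_i+g(w_i)$ for $i<n$. Then
\begin{gather}
|\phi(w_n)-\phi(w_0)-n|\le C\bigl(1+\log(w_n/w_0)\bigr),\label{eq:g1}\\
0\le\int_{\phi(w_0)}^{\phi(w_n)}\psi(t)\,dt-\sum_{i<n}w_i\le Cw_n.\label{eq:g2}
\end{gather}
\end{lemma}
\begin{proof}
We have $\phi(w_{i+1})-\phi(w_i)=\int_{w_i}^{w_{i+1}}(\alpha w^k)^{-1}dw$. If $g(w_i)=\alpha w_i^k$, this is at most $1$ and at least $(w_i/w_{i+1})^k\ge1-k\log(w_{i+1}/w_i)$. There are at most $\alpha^{-1/k}$ other steps, and for these the integral lies in $[0,1/\alpha]$. Summing gives \eqref{eq:g1}. Summing \eqref{eq:step} and using \eqref{eq:psiint} gives \eqref{eq:g2}.
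\end{proof}

Call cycle $j$ \emph{saturated} if $w_i\ge B$ for some $i$. Let $n$ be the first such index, and let $n=G_j-1$ in an unsaturated cycle. Define
\begin{gather*}
H_j=\min(w_n,B),\qquad u_j=\phi(\min(V_j,B)),\qquad z_j=\phi(H_j),\\
\Lambda_j=1+\log\frac{H_j}{\min(V_j,B)},\qquad I_j=\sum_{i>n}(1-w_i/B)^+.
\end{gather*}
Thus $I_j$ measures the idle time of the link after it has first been filled.

\begin{lemma}
\label{lem:cycle}
Let $F=F_f(u_j,N_j)$. Then
\begin{align}
|z_j-\min(\phi(B),F)|&\le C,\label{eq:c1}\\
|T_j-(F-u_j)|&\le C\Lambda_j+M_j/B+I_j,\label{eq:c2}\\
|u_{j+1}-az_j|&\le C+\phi(B)\one_{\{m_j>B\}}.\label{eq:c3}
\end{align}
If $B<\infty$, we also have $n\le CB^{1-k}$.
\end{lemma}
\begin{proof}
Let $s=\sum_{i<n}w_i$, so that $s<N_j$. We first claim that
\begin{equation}
\label{eq:c0}
n=z_j-u_j+O(\Lambda_j),\qquad \int_{u_j}^{z_j}f=s+O(H_j).
\end{equation}
This is trivial for $n=0$. For $n\ge1$, the windows $w_0,\dots,w_{n-1}$ are below $B$, so Lemma \ref{lem:growth} applies. Also $w_n\le B+g(B)$, which gives $w_n\le CH_j$ and $0\le\phi(w_n)-z_j\le C$. Hence \eqref{eq:c0} follows from \eqref{eq:g1} and \eqref{eq:g2}. For $B<\infty$ it gives $n\le\phi(B)+C(1+\log B)\le CB^{1-k}$.

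By \eqref{eq:c0}, as a signed integral,
\begin{equation}
\label{eq:signed}
\int_{z_j}^Ff=N_j-s+O(H_j).
\end{equation}
Suppose that $F<z_j$. The mean of $f$ over $[F,z_j]$ is at least its mean over $[0,z_j]$, which is $(1-\nu)H_j$. As $N_j-s>0$, \eqref{eq:signed} gives $z_j-F\le C$. So $F\ge z_j-C$ in all cases.

In an unsaturated cycle, $N_j-s\le M_j=H_j$. Since $f\ge H_j$ on $[z_j,\infty)$, \eqref{eq:signed} gives $F\le z_j+C$. As $z_j\le\phi(B)$ and $T_j=n+1$, we get \eqref{eq:c1} and \eqref{eq:c2}.

In a saturated cycle, $z_j=\phi(B)$, so \eqref{eq:c1} holds. The left side of \eqref{eq:signed} is $B(F-z_j)+O(B)$, because $f=B$ on $[z_j,\infty)$ and $F\ge z_j-C$. Hence
\[
F-u_j=n+\frac{N_j-s}B+O(\Lambda_j),\qquad\text{while}\qquad T_j=n+\frac{P_j-s}B+I_j.
\]
This proves \eqref{eq:c2}.

For \eqref{eq:c3}, recall that $az_j=\phi(bH_j)$ and $V_{j+1}=\max(1,bM_j)$. In an unsaturated cycle $M_j=H_j$, and the left side is at most $\phi(1)$. In a saturated cycle with $m_j\le B$, Lemma \ref{lem:band} gives $|M_j-B|\le CB^k$. Hence $|\min(V_{j+1},B)-bB|\le CB^k$, and we apply the inequality $|\phi(v)-\phi(w)|\le|v-w|\phi(w)/w$ with $w=bB$. If $m_j>B$, we use that $u_{j+1}$ and $az_j$ lie in $[0,\phi(B)]$.
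\end{proof}

\subsection{Comparison with the fluid models}
\begin{proposition}
\label{prop:T}
For all $B\in[1,\infty]$,
\[
\av{|T-\bar T|}\le C\Bigl(1+\frac{\epsilon_1}{\rho B}\Bigr).
\]
\end{proposition}
\begin{proof}
Let $e_j=|u_j-a\bar z_{j-1}|$. By \eqref{eq:c2} and the Lipschitz property,
\[
|T_j-\bar T_j|\le e_j+C\Lambda_j+M_j/B+I_j.
\]
We bound the average of each term. Lemma \ref{lem:moments} gives $\av M/B\le C\rho^{1-\nu}/(\rho B)$.

By \eqref{eq:c1}, \eqref{eq:c3} and the Lipschitz property,
\[
e_{j+1}\le ae_j+C+\phi(B)\one_{\{m_j>B\}}.
\]
For $B=\infty$ this gives $\av e\le C$. For $B<\infty$, Lemma \ref{lem:moments} shows that the indicator has average at most $\min(1,C/(\rho B^2))$. By \eqref{eq:avg},
\[
\av e\le C+\frac C{\rho B}\min(\rho B^{2-k},B^{-k})\le C+\frac{C\rho^{k/2}}{\rho B}.
\]
The last step follows by considering $B\le\rho^{-1/2}$ and $B\ge\rho^{-1/2}$ separately.

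In a saturated cycle, Lemma \ref{lem:band} and $k<1$ give
\begin{equation}
\label{eq:cB}
w_i\ge\max(1,B-h')\ge cB\qquad(i\ge n).
\end{equation}
Hence $\min(V_{j+1},B)\ge cH_j$ in every cycle, saturated or not. The logarithms then telescope, and $\sum_{j\le J}\Lambda_j\le CJ+\log V_{J+1}$. Since $V_{J+1}\le M_J$ and $\av M<\infty$, we get $\av\Lambda\le C$.

Finally, $I_j=0$ if $B=\infty$ or $\zeta\le1$. Otherwise each term of $I_j$ is at most $h'/B\le CB^{k-1}$. A nonzero term requires $L_i<B$, so there are at most $B$ such terms. By \eqref{eq:cB}, there are also at most $CP_j/B$ of them. Therefore
\[
\av I\le\frac C{\rho B}\min(\rho B^{1+k},B^{k-1})\le\frac{C\rho^{(1-k)/2}}{\rho B}.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:A}
Let $B<\infty$ and $\delta=B^k+B^{1-k}$. For all large $j$,
\begin{equation}
\label{eq:ends}
|m_j-\bar m_j|+|\ell_j-b\bar m_{j-1}|\le C\delta.
\end{equation}
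Moreover,
\[
\av{|A-\bar A|}\le\frac C\rho\Bigl(\rho^{1-\nu}+\frac\delta B\Bigr).
\]
\end{proposition}
\begin{proof}
Before the window first reaches $B$ in a cycle, $|w_i-r(L_i)|\le B$. By Lemma \ref{lem:cycle}, there are at most $CB^{1-k}$ such rounds. In the remaining rounds, Lemma \ref{lem:band} gives
\[
\max(L_i,B-h')\le w_i\le\max(L_i,B+h).
\]
So $|w_i-r(L_i)|\le CB^k$ in these rounds, and the difference vanishes when $L_i\ge B+h$. At most $B+h\le CB$ rounds have $L_i<B+h$. Hence $\sum_i|w_i-r(L_i)|\le CB\delta$.

Since $r$ is nondecreasing, it follows that
\[
\int_{\ell_j-1}^{m_j-1}r-CB\delta\le S_j<N_j\le P_j\le\int_{\ell_j}^{m_j+1}r+CB\delta.
\]
As $r\ge B$, this gives
\[
m_j-1-C\delta\le F_r(\ell_j-1,N_j)\le F_r(\ell_j,N_j)\le m_j+1+C\delta.
\]
Also $|\ell_j-bm_{j-1}|\le1$. The Lipschitz property now yields $|m_j-\bar m_j|\le b|m_{j-1}-\bar m_{j-1}|+C\delta$, which proves \eqref{eq:ends}.

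Next, $A_j=P_j+B^{-1}\sum_i\kappa(w_i)$. If $w_i\ne L_i$, then $w_i\le B+h$. Therefore
\begin{equation}
\label{eq:kappa}
0\le\kappa(w_i)-\kappa(L_i)\le hw_i,\qquad
0\le\sum_i\kappa(L_i)-\int_{\ell_j}^{m_j}\kappa\le m_j^2,
\end{equation}
where the second estimate holds because $\kappa$ is nondecreasing and $\kappa(t)\le t^2$. We move the endpoints of the integral using \eqref{eq:ends}. For large $j$ this gives
\[
|A_j-\bar A_j|\le M_j+\frac{C\delta}B\bigl(P_j+m_j^2+\bar m_j^2+m_{j-1}^2+\bar m_{j-1}^2\bigr).
\]
Lemma \ref{lem:moments} completes the proof.
\end{proof}

\section{Throughput approximation with random losses}
\label{sec:random}
We now let $N_j=X_j/\rho$, where $\{X_j\}_{j\in\mathbb Z}$ is stationary and ergodic, $X_j>0$ and $\E[X_j]=1$. Independent losses correspond to i.i.d.\ exponential $X_j$. We first check that in this case the quantities in \eqref{eq:perf} converge to their stationary values.

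\begin{proposition}
\label{prop:ergodic}
Under independent losses, the Markov chain $(L,W)$ has a unique stationary distribution $\pi$. With $R=\Delta\max(1,W/B)$, almost surely,
\[
\lambda_J\to\lambda=\frac{\E_\pi[W]}{\E_\pi[R]},\qquad
R_J\to\hat R=\frac{\E_\pi[WR]}{\E_\pi[W]},\qquad
\mathcal W_J\to\mathcal W=\frac{\E_\pi[WR]}{\E_\pi[R]}.
\]
\end{proposition}
\begin{proof}
For a constant $C_p$ depending also on $p$,
\[
\E[(W')^2\mid L,W]\le1+b^2W^2+(1-p)^W(W+g(W))^2\le b^2W^2+C_p.
\]
From a bounded set of states, a bounded number of consecutive rounds with loss leads to $(1,1)$. Each of these rounds has probability at least $p$. By the drift criterion \cite{MT}, the state $(1,1)$ is reached from every state in finite mean time, $\pi$ exists and is unique, and $\E_\pi[W^2]<\infty$. The limits follow from the strong law for regenerative processes.
\end{proof}

The two fluid models have different natural scales. Put
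\[
\sigma=\Bigl(\frac{\alpha(2-k)}\rho\Bigr)^\nu,\qquad y=(B/\sigma)^{2-k},\qquad x=B\sqrt\rho,
\]
and let $Y_j=(\psi(\bar z_j)/\sigma)^{2-k}$ and $Z_j=\sqrt\rho\,\bar m_j$. By \eqref{eq:psiint}, after $s/\rho$ packets of cycle $j$ the first fluid window equals $\sigma\min(y,qY_{j-1}+s)^\nu$. So \eqref{eq:fluid1} and \eqref{eq:fluid2} become
\begin{align}
Y_j&=\min(y,qY_{j-1}+X_j),&
\rho\sigma\bar T_j&=\int_0^{X_j}\min(y,qY_{j-1}+s)^{-\nu}ds,\label{eq:Y}\\
X_j&=\int_{bZ_{j-1}}^{Z_j}\max(x,t)\,dt,&
\rho\bar A_j&=X_j+\frac1x\int_{bZ_{j-1}}^{Z_j}t(t-x)^+dt.\label{eq:Z}
\end{align}
Both recursions are monotone contractions. Start them from $0$ at time $-n$ and let $n\to\infty$. The iterates increase to stationary solutions, which are functions of $\{X_i\}_{i\le j}$ and satisfy
\begin{equation}
\label{eq:series}
Y_j\le\sum_{i\ge0}q^iX_{j-i},\qquad Z_j^2\le2\sum_{i\ge0}b^{2i}X_{j-i}.
\end{equation}
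From now on we use these solutions. Define
\[
\Theta(y)=\E[\rho\sigma\bar T_1],\qquad\Psi(x)=\E[\rho\bar A_1],\qquad\Psi(\infty)=1.
\]
By \eqref{eq:Y} and \eqref{eq:Z}, these depend on $\rho$ and $B$ only through $y$ and $x$ respectively.

\begin{lemma}
\label{lem:bounds}
The function $\Theta$ is nonincreasing, and $1\le y^\nu\Theta(y)\le1+y/(1-\nu)$ for $y<\infty$. Also,
\begin{equation}
\label{eq:Thetainf}
\lim_{y\to\infty}\Theta(y)=\Theta(\infty)=\frac{1-a}{1-\nu}\,\E\Bigl[\Bigl(\sum_{i\ge0}q^iX_{-i}\Bigr)^{1-\nu}\Bigr]\ge c\,\E[X_1^{1-\nu}].
\end{equation}
Finally, $\max(1,\frac2{3x})\le\Psi(x)\le1+C\,\E[X_1^{3/2}]/x$ for $x<\infty$.
\end{lemma}
\begin{proof}
The integrand in \eqref{eq:Y} lies between $y^{-\nu}$ and $y^{-\nu}+s^{-\nu}\one_{\{s<y\}}$, which gives the bounds on $\Theta$. As $y\to\infty$, $Y_0$ increases to the series in \eqref{eq:series}. This gives monotonicity and, by dominated convergence, the limit. For $y=\infty$ the integral is $(Y_1^{1-\nu}-aY_0^{1-\nu})/(1-\nu)$, which gives \eqref{eq:Thetainf}.

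Clearly $\Psi\ge1$. Also $\Psi(x)\le1+\E[Z_1^3]/(3x)$, so the upper bound follows from \eqref{eq:series} and Minkowski's inequality. For the remaining bound, \eqref{eq:Z} gives $x\rho\bar A_1=\int_{bZ_0}^{Z_1}\max(x,t)^2dt$. Substitute $s=\int_{bZ_0}^t\max(x,u)\,du$ and note that $s\le\max(x,t)^2$. We get $x\rho\bar A_1\ge\int_0^{X_1}\sqrt s\,ds$, whose mean is at least $2/3$ by Jensen's inequality.
\end{proof}

For independent losses, both functions can be expressed through the entire function
\[
K_{\theta,s}(t)=\sum_{n\ge0}t^n\prod_{i=1}^n\frac{1-\theta^{i+s}}{i+s},\qquad0<\theta<1,\quad s>-1.
\]

\begin{proposition}
\label{prop:Theta}
Under independent losses, for $0<y<\infty$,
\begin{equation}
\label{eq:Theta}
\Theta(y)=y^{-\nu}\,\frac{K_{q,-\nu}(y)}{K_{q,0}(y)},\qquad
\Theta(\infty)=\Gamma(1-\nu)\prod_{i\ge1}\frac{1-q^{i-\nu}}{1-q^i}.
\end{equation}
\end{proposition}
\begin{proof}
The variable $X_1$ is exponential and independent of $Y_0$. So $\E\int_0^{X_1}\varphi(Y_0,t)\,dt=\E[\varphi(Y_0,X_1)]$ for every $\varphi\ge0$. In particular, $\Theta(y)=\E[Y_1^{-\nu}]$. For $s>0$, we apply the same identity to
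\[
Y_1^s-(qY_0)^s=\int_0^{X_1}s(qY_0+t)^{s-1}\one_{\{qY_0+t<y\}}\,dt
\]
and get $(1-q^s)\E[Y_1^s]=s\,\E[Y_1^{s-1}\one_{\{Y_1<y\}}]$. With $\xi(s)=\E[(Y_1/y)^s]$, this reads
\[
\xi(s-1)=\PP(Y_1=y)+y\,\frac{1-q^s}s\,\xi(s).
\]
Iterating, and using $\xi(s)\le1$ for $s\ge0$, we obtain $\xi(s)=\PP(Y_1=y)K_{q,s}(y)$ for $s>-1$. Since $\xi(0)=1$, the first formula follows.

The $n$th coefficient of $K_{q,s}$ is asymptotic to $c_s/\Gamma(n+s+1)$, where $c_s=\Gamma(1+s)\prod_{i\ge1}(1-q^{i+s})$. As $y\to\infty$, $\sum_ny^{n+s}/\Gamma(n+s+1)\sim e^y$. Hence $y^sK_{q,s}(y)\sim c_se^y$, and Lemma \ref{lem:bounds} gives the second formula.
\end{proof}

The next formula involves the function
\[
\omega(t)=\sum_{n\ge0}\Bigl(\prod_{i=1}^n\frac{b^{-2}}{1-b^{-2i}}\Bigr)e^{-b^{-2n}t^2/2},
\]
which is, up to normalization, the limiting window density of TCP Reno \cite{OKM,DGR}.

\begin{proposition}
\label{prop:Psi}
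Under independent losses, for $0<x<\infty$,
\begin{equation}
\label{eq:Psi}
\Psi(x)=1+\frac{\int_x^\infty t(t-x)\,\omega(t)\,dt}{x\int_x^\infty(t-x)\,K_{b,0}(xt)\,\omega(t)\,dt}.
\end{equation}
\end{proposition}
\begin{proof}
Let $v(t)=\PP(bZ_0<t<Z_1)$. By \eqref{eq:Z},
\begin{equation}
\label{eq:Psiv}
\Psi(x)=1+\frac1x\int_x^\infty t(t-x)v(t)\,dt.
\end{equation}
Given $Z_0$, the variable $Z_1$ has hazard rate $\max(x,t)$ on $t>bZ_0$. So $Z_1$ has density $\max(x,t)v(t)$. By stationarity,
\begin{equation}
\label{eq:v}
v(t)=\PP(Z_1>t)-\PP(bZ_0\ge t)=\int_t^{t/b}\max(x,u)v(u)\,du.
\end{equation}
Conditioning on $\{X_i\}_{i\le0}$ in \eqref{eq:series} gives
\[
v(t)\le\PP(Z_1>t)\le e^{-t^2/2}\prod_{i\ge1}(1-b^{2i})^{-1}.
\]

We first show that $v$ is a multiple of $\omega$ on $(x,\infty)$. The function $\chi(s)=e^sv(\sqrt{2s})$ is bounded. By \eqref{eq:v}, for $s>x^2/2$,
\[
\chi'(s)=b^{-2}e^{-(b^{-2}-1)s}\chi(s/b^2).
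\]
So $\chi$ has a limit $\chi_\infty$ at infinity. The function $e^s\omega(\sqrt{2s})$ solves the same equation, as is seen term by term, and tends to $1$. Let $D(s)$ be the supremum of $|\chi(u)-\chi_\infty e^u\omega(\sqrt{2u})|$ over $u\ge s$. Integrating the equation from infinity gives $D(s)\le Ce^{-(b^{-2}-1)s}D(s/b^2)$. After $n$ iterations, $D(s)\le C^ne^{-(b^{-2n}-1)s}D(s)$. Hence $D(s)=0$, and $v=\chi_\infty\omega$ on $(x,\infty)$.

It remains to find $\chi_\infty$. Let $\eta_n=\int_x^\infty t^n(t-x)v(t)\,dt$. From the density of $Z_1$ and the definition of $v$,
\[
\E[Z_1^n]=\eta_n+x\int_0^\infty t^nv(t)\,dt=\eta_n+x\,\frac{1-b^{n+1}}{n+1}\,\E[Z_1^{n+1}].
\]
We iterate from $n=0$. The remainder is at most $x^n\E[Z_1^n]/n!$, which tends to $0$ because $\E[e^{xZ_1}]<\infty$. Thus
\[
1=\int_x^\infty(t-x)K_{b,0}(xt)v(t)\,dt.
\]
This determines $\chi_\infty$, and \eqref{eq:Psiv} becomes \eqref{eq:Psi}.
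\end{proof}

We can now state the main result. Define
\[
\bar\lambda=\frac\sigma{\Delta\,\Theta(y)},\qquad\bar R=\Delta\,\Psi(x),\qquad
\overline{\mathcal W}=\bar\lambda\bar R=\frac{\sigma\,\Psi(x)}{\Theta(y)}.
\]

\begin{theorem}
\label{thm:main}
Consider the model of Section \ref{sec:model} with $N_j=X_j/\rho$, where $\{X_j\}$ is positive, stationary and ergodic with mean $1$. There are constants $C$ and $\rho_0>0$, depending only on $\alpha,\beta,k,\gamma,\zeta$ and $\E[X_1^{1-\nu}]$, such that the following hold almost surely for every $\rho\le\rho_0$ and every $B\in[1,\infty]$.
\begin{enumerate}
\item[(a)] $\displaystyle\limsup_{J\to\infty}|\lambda_J/\bar\lambda-1|\le C\epsilon_1$.
\item[(b)] If $\E[X_1^{3/2}]<\infty$, then
\[
\limsup_{J\to\infty}\bigl(|R_J/\bar R-1|+|\mathcal W_J/\overline{\mathcal W}-1|\bigr)\le C\epsilon_2.
\]
\item[(c)] If $B=\infty$, then $\mathcal W_J=\Delta\lambda_J$, and (a) holds with $\rho^{\frac{1-k}{2-k}}$ in place of $\epsilon_1$.
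\end{enumerate}
Under independent losses, these bounds hold for the stationary values $\lambda$, $\hat R$ and $\mathcal W$, with $\rho=-\log(1-p)$ and with $\Theta$ and $\Psi$ given by \eqref{eq:Theta} and \eqref{eq:Psi}.
\end{theorem}
\begin{proof}
By the ergodic theorem, the averages of $N_j$ and $\bar T_j$ converge almost surely to $1/\rho$ and $\tau=\Theta(y)/(\rho\sigma)$. So Section \ref{sec:det} applies to almost every sample path. By Lemma \ref{lem:moments}, every limit point of the averages of $P_j$ is $\rho^{-1}(1+O(\rho^{1-\nu}))$.

By Lemma \ref{lem:bounds},
\[
\tau\ge\max\Bigl(\frac1{\rho B},\;c\,\E[X_1^{1-\nu}]\,\rho^{\nu-1}\Bigr).
\]
Proposition \ref{prop:T} then shows that every limit point of the averages of $T_j$ is within $C\epsilon_1\tau$ of $\tau$. If $B=\infty$, it is within $C\rho^{1-\nu}\tau$. Taking the ratio in \eqref{eq:perf}, with $\rho_0$ small, proves (a) and (c).

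Part (b) for $B=\infty$ follows from (c), since $R_J=\Delta$. For $B<\infty$, the averages of $\bar A_j$ converge to $\Psi(x)/\rho$, which is finite. By Proposition \ref{prop:A} and Lemma \ref{lem:bounds}, the limit points of the averages of $A_j$ differ from this by a relative error of at most
\[
C\rho^{1-\nu}+C(B^k+B^{1-k})\min(B^{-1},\sqrt\rho).
\]
The second term is largest at $B=\rho^{-1/2}$, so this error is at most $C\epsilon_2$. This gives the bound for $R_J$. The bound for $\mathcal W_J=\lambda_JR_J$ follows from (a). The last assertion follows from Propositions \ref{prop:ergodic}, \ref{prop:Theta} and \ref{prop:Psi}.
\end{proof}

For independent losses and $B<\infty$, part (a) says that the link utilization is
\[
\frac\lambda\mu=\frac{K_{q,0}(y)}{K_{q,-\nu}(y)}\,\bigl(1+O(\epsilon_1)\bigr).
\]

The limiting Markov chain of \cite{PS} is the fluid model \eqref{eq:fluid1} with $B=\infty$, $\rho=1$ and exponential loss intervals. Their $\overline V_j$ is $b\psi(\bar z_j)$, and their time between losses is $\bar T_j$. So the constant in \eqref{eq:PS} is
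\[
C_*=\frac{(\alpha(2-k))^\nu}{\Theta(\infty)}=\frac{(\alpha(2-k))^\nu}{\Gamma(1-\nu)}\prod_{i\ge1}\frac{1-q^i}{1-q^{i-\nu}}.
\]
For $\alpha=1/8$, $\beta=1/2$ and $k=3/4$, this gives $C_*\approx0.2631$. The Monte Carlo estimate in the arXiv version of \cite{PS} is $0.2564$. We can now say exactly when queuing may be neglected.

\begin{corollary}
\label{cor:regimes}
Under independent losses, let $p\to0$ and let $B=B(p)\in[1,\infty]$ be arbitrary.
\begin{enumerate}
\item[(a)] $\mathcal W$ is within constant factors of the median of $p^{-1/2}$, $B$ and $p^{-\nu}$.
\item[(b)] If $p^{1/2}B\to\infty$ and $p^\nu B\to0$, then $\mathcal W/B\to1$.
\item[(c)] $p^\nu\mathcal W\to C_*$ if and only if $p^\nu B\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, we may replace $\mathcal W$ by $\overline{\mathcal W}$ and $p$ by $\rho$. By Lemma \ref{lem:bounds}, $\sigma/\Theta(y)$ is of order $\min(B,\sigma)$ and $\Psi(x)$ is of order $\max(1,1/x)$. Since $\nu>1/2$, this proves (a). In (b), $y\to0$ and $x\to\infty$, so $y^\nu\Theta(y)\to1$ and $\Psi(x)\to1$.

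For (c), when $B<\infty$ we have $0\le(\Psi(x)-1)/\Theta(y)\le Cy^\nu/x\le C\rho^{\nu-1/2}$. So the limit is $C_*$ if and only if $\Theta(y)\to\Theta(\infty)$. For finite $y$, \eqref{eq:Y} and $\PP(X_1>y)>0$ give $\Theta(y)>\Theta(\infty)$. By Lemma \ref{lem:bounds}, the condition is therefore equivalent to $y\to\infty$.
\end{proof}

\section{Sharpness of the error bounds}
\label{sec:sharp}
For $k=3/4$, the quantity $\epsilon_1$ is of order $\rho^{1/5}$ if $\zeta\le1$ and of order $\rho^{1/8}$ if $\zeta>1$, while $\epsilon_2=\rho^{1/8}$. The next result shows that the change at $\zeta=1$ is a property of the protocol.

\begin{proposition}
\label{prop:sharp}
Let $k=3/4$ and $\beta=1/2$, and let losses be independent. There are $c,x>0$ such that the following hold for all small $p$.
\begin{enumerate}
\item[(a)] If $B=\infty$, then $\lambda/\bar\lambda\le1-cp^{1/5}$.
\item[(b)] If $\gamma>1$, $\zeta>1$ and $B=x\rho^{-1/2}$, then $\lambda/\bar\lambda\le1-cp^{1/8}$.
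\item[(c)] If $\gamma>1$, $\zeta=1$ and $B=x\rho^{-1/2}$, then $\hat R/\bar R$ and $\mathcal W/\overline{\mathcal W}$ are at least $1+cp^{1/8}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each visit to $(1,1)$ starts a cycle. By regeneration, the averages of nonnegative functions of a cycle and its loss interval converge almost surely to their stationary means.

\subsubsection*{Proof of (a)}
Let $\tau=\Theta(\infty)/(\rho\sigma)$, which is of order $\rho^{-1/5}$. Then $\lambda/\bar\lambda=\tau\rho\av P/\av T$. Let $U_j=(N_j-S_j)/M_j$. Given the windows of cycle $j$, the variable $U_j$ has density proportional to $e^{-\rho M_ju}$ on $(0,1]$. Its conditional mean lies between $\frac12-\min(1,\rho M_j)$ and $\frac12$. Therefore
\[
\av U\le\tfrac12,\qquad
\av{P-N}=\av{(1-U)M}\le\tfrac12\av M+\rho^{1-k}\av{M^{2-k}}.
\]
The last term is $O(\rho^{-3/4})=o(\sigma)$. Summing \eqref{eq:step} over a cycle gives
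\[
(1-q)\av{M^{2-k}}\le\sigma^{2-k}+C\av M,
\]
so $\av M\le(1+o(1))\sigma(1-q)^{-\nu}$. Jensen's inequality in \eqref{eq:Thetainf} gives $\Theta(\infty)\le\frac{1-a}{1-\nu}(1-q)^{\nu-1}$. Hence, for small $p$,
\begin{equation}
\label{eq:num}
\tau\rho\av P\le\tau+\frac{1-a}{2(1-\nu)(1-q)}+o(1)\le\tau+0.69,
\end{equation}
since the fraction equals $0.686\ldots$.

We now bound $\av T$ from below. Here $z_j=\phi(M_j)$. By \eqref{eq:g2}, $\int_{u_j}^{z_j+U_j}\psi\ge S_j+U_jM_j=N_j$. As $u_j\ge az_{j-1}$, we get $z_j+U_j\ge F_\psi(az_{j-1},N_j)$. So
\[
(\bar z_j-z_j)^+\le a(\bar z_{j-1}-z_{j-1})^++U_j.
\]
Since $\tau=(1-a)\av{\bar z}$, \eqref{eq:avg} gives $(1-a)\av z\ge\tau-\frac12$.

As $w\to\infty$,
\[
1-\bigl(\phi(w+g(w))-\phi(w)\bigr)\sim\frac k2\log\frac{w+g(w)}w.
\]
Since $k/2=0.375$, there is $w_*>1$ such that the left side is at least $0.37$ times the logarithm for $w\ge w_*$. A cycle has at most $w_*$ rounds with window below $w_*$, and $V_j=M_{j-1}/2$ whenever $V_j>w_*$. Summing over the $G_j-1$ steps of the cycle gives
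\[
T_j=G_j\ge1+z_j-az_{j-1}+0.37\log\frac{2M_j}{M_{j-1}}-C\one_{\{V_j\le w_*\}}.
\]
If $V_j\le w_*$, then $M_{j-1}\le2w_*$ and so $N_{j-1}\le4w_*^2$. This event has frequency $O(\rho)$. Therefore, for small $p$,
\[
\av T\ge\tau+\tfrac12+0.37\log2-O(\rho)\ge\tau+0.75.
\]
Together with \eqref{eq:num}, this proves (a).

\subsubsection*{Proof of (b) and (c)}
We fix a large $x$ and then let $\rho\to0$, so that $B\to\infty$ and eventually $h\le B$. The constants $c$ and $C$ below do not depend on $x$. By \eqref{eq:mrec} and convexity, $m_j^3\le b^2m_{j-1}^3+C(1+N_j)^{3/2}$, and the same holds for $\bar m_j$. Hence $\av{m^3}+\av{\bar m^3}\le C\rho^{-3/2}$.

Call round $i$ of a cycle \emph{good} if $i>n$ and $L_i\le B/2$. The good rounds of cycle $j$ are consecutive. Let $n'_j$ be their number. By Lemma \ref{lem:band}, a round with $L_i\le B/2$ carries at most $2B$ packets. The rounds with $L_i>B/2$ carry at most $4m_j^2\one_{\{m_j>B/2\}}\le8m_j^3/B$ packets in all. So
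\[
\frac1\rho\le\av P\le2B\av{n'}+CB^{2-k}+\frac C{x\rho}.
\]
For large $x$ and small $\rho$, this gives $\av{n'}\ge1/(4\rho B)$, which tends to infinity. A cycle thus contains on average at least $c/(\rho B)$ disjoint blocks of four consecutive good rounds.

Let $d=\alpha B^k$. Within a block, a window of at least $B+\gamma$ is followed by one of at most $B+1<B+\gamma$, because $\zeta\ge1$. So one of the first two windows is below $B+\gamma$. For large $B$, a window in $[B-d/4,B+\gamma)$ is followed by one of at least $B+d/2\ge B+\gamma$. Hence each block contains either
\begin{enumerate}
\item[(i)] a window below $B-d/4$, or
\item[(ii)] a window of at least $B+d/2$, followed by one of at most $B+1-(\zeta-1)d/2$.
\end{enumerate}

Let $\zeta>1$. In both cases the block adds at least $cB^{k-1}$ to $I_j$. Since $T_j\ge P_j/B+I_j$ and $\av P\le C/\rho$,
\[
\frac\mu\lambda=\frac{B\av T}{\av P}\ge1+cB^{k-1}=1+cx^{-1/4}\rho^{1/8}.
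\]
By Lemma \ref{lem:bounds}, $\mu/\bar\lambda=y^\nu\Theta(y)\le1+Cx^{5/4}\rho^{3/8}$. This proves (b).

Let $\zeta=1$. Lemma \ref{lem:band} excludes (i). So each block has a round with $\kappa(w_i)\ge Bd/2$ and $\kappa(L_i)=0$. By \eqref{eq:kappa},
\[
A_j-P_j\ge\frac1B\int_{\ell_j}^{m_j}\kappa+\frac d2\Bigl\lfloor\frac{n'_j}4\Bigr\rfloor.
\]
We move the endpoints to $b\bar m_{j-1}$ and $\bar m_j$, using \eqref{eq:ends}, $\delta\le2B^k$ and $\kappa(t)\le t^3/B$. On average this costs at most $CB^{k-2}\rho^{-3/2}=CB^{k-1}/(x\rho)$. Hence
\[
\rho\av{A-P}\ge\Psi(x)-1+(c-C/x)B^{k-1}.
\]
Take $x$ so large that $c-C/x>0$. Since $\rho\av P=1+O(\rho^{1/5})$, the ratio $\hat R/\Delta=1+\av{A-P}/\av P$ exceeds $\Psi(x)$ by at least a positive multiple of $\rho^{1/8}$. Finally, $\lambda/\bar\lambda=1+O(\rho^{1/5})$ by Theorem \ref{thm:main}(a), and $\mathcal W=\lambda\hat R$. This proves (c).
\end{proof}

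\section{Conclusion}
\label{sec:concl}
At small loss rates, the performance of a single TCP Compound connection is governed by two scalar recursions. One follows the delay-based window on the scale $p^{-1/(2-k)}$ and gives the throughput. The other follows the loss-based window on the scale $p^{-1/2}$ and gives the RTT. Under independent losses this leads to the closed form \eqref{eq:headline}, valid uniformly in the bandwidth-delay product. The limit of Poojary and Sharma describes one of its three regimes. Our results are asymptotic, and we have not tested their accuracy at moderate loss rates. Buffer overflows and competing flows make the loss intervals depend on the window. The estimates of Section \ref{sec:det} allow such dependence, but we have not derived closed forms for these cases.

\end{document}
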